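\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\LA}{\mathcal{L}}
\newcommand{\Need}{\mathrm{Need}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\eop}{\hfill$\blacksquare$}
\title{No Fixed Network Needs a Logarithmic Slowdown\\ to Withstand Random Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed accounts of probabilistic reasoning, such as belief propagation and the $d$-separation algorithm $\mathcal D^\ast$, assume that every message arrives. How much time must a network give up when messages are lost? We study this question for synchronous networks whose nodes know the topology and have unrestricted local computation, and whose channels erase each bit independently with a fixed probability. The best bound valid for all $n$-node topologies has been the $O(\log n)$ slowdown of Rajagopalan and Schulman (1994), while the star is known to need $\Omega(\log n/\log\log n)$ at erasure probability $1/3$. We present an algorithm that simulates every message-passing process on every connected $n$-node network with slowdown
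\[
O\!\left(\frac{\log n\,(\log\log\log n)^2}{\log\log n}\right).
\]
Thus no topology needs a logarithmic slowdown, and the lower bound for the star is the worst possible up to a factor $O((\log\log\log n)^2)$. The algorithm treats the process as a causal graph. Where a few bits screen off an influence, nodes prepare their answers to all interventions in advance. Where no such bits exist, there are many disjoint paths, and these yield detours around failing channels.
\end{abstract}

\section{Introduction}
Two people on a poor telephone line lose little time: whoever misses a word asks for it again. What about a million people, each of whom must hear from all of their neighbors before speaking? At any moment some line is in the middle of a long silence, and the wait spreads to everyone. Can a network do better than to wait for its unluckiest channel?

The question matters for any account of reasoning in which a causal Bayes net is also the hardware that does the computing. Belief propagation (Pearl, 1988) is one such account. Another is the algorithm $\mathcal D^\ast$ of Nobandegani and Psaromiligkos (2018), which judges conditional independence by passing colors along the edges of the net. These authors point to perfect channels as perhaps the main weakness of both algorithms, and call for versions that tolerate neural noise. In their setting the topology cannot be chosen for robustness. It is the reasoner's model of the world, with whatever hubs and bottlenecks that model has. We therefore ask what noise costs for an arbitrary process on an arbitrary fixed network.

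Rajagopalan and Schulman (1994) proved that a slowdown of $O(\log(d+1))$ suffices when the maximum degree is $d$. For general $n$-node networks this is $O(\log n)$. Braverman, Efremenko, Gelles, and Haeupler (2016) showed that the slowdown of the star is $\Theta(\log n/\log\log n)$. Their result left open whether some other topology needs the full logarithm.

In this work we show that, for erasure channels, none does. Our algorithm $\LA$ achieves slowdown $\log n/(\log\log n)^{1-o(1)}$ on every connected network. It assumes a global clock, knowledge of the topology, and unrestricted local computation. To our knowledge, it gives the first $o(\log n)$ bound that holds for all topologies. Its main tool is the idea behind $d$-separation, screening off, applied to the causal graph of the computation itself.

We first describe $\LA$ and state its properties, then illustrate it and compare it with earlier work. Appendix A gives the full construction and the proofs.

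\section{Preliminaries and Notations}
The network is a connected undirected graph $G$ on $n$ nodes, for instance the skeleton of a Bayes net. Logarithms are to base 2. Constants may depend on the erasure probability $\varepsilon<1$ and on nothing else.

\textbf{Def.~1. (Process)} In each round of a \emph{$T$-round process}, every node sends one bit to each neighbor. That bit is an arbitrary function of the node's private input and of the bits it received in earlier rounds. Random coins count as input. A node's \emph{transcript} is the list of the bits it receives.

\textbf{Def.~2. (Simulation and Slowdown)} A \emph{simulation} runs on $G$ in synchronous rounds, with one bit per edge in each direction per round. Each bit is independently replaced by an erasure symbol with probability $\varepsilon$, and its sender is not told. Nodes know $G$, their position in it, and the process. Each must output its noiseless transcript. Let $R(T)$ be the least number of rounds in which every $T$-round process has a simulation that succeeds with probability at least $2/3$ on every input. The \emph{slowdown} of $G$ is $\limsup_{T\to\infty}R(T)/T$.

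The algorithm works on stretches of $r=2^h$ rounds of the process, where $r=\Theta(\log\log n/\log\log\log n)$. Put $q=4r$.

\textbf{Def.~3. (Unrolled Graph)} The \emph{unrolled graph} $\Gamma$ of a stretch is a directed acyclic graph with two kinds of vertices. There is a \emph{unit} $(v,t)$ for each node $v$ and round $1\le t\le r+1$. There is a \emph{bit} $(v,w,t)$ for each ordered pair of neighbors and round $1\le t\le r$. This bit has an arc from its \emph{sender} $(v,t)$, and an arc to each of its \emph{readers} $(w,t')$, $t'>t$.

Given the state of $v$ at the start of the stretch, the bits sent by $(v,t)$ are functions of the bits it reads. Paths in $\Gamma$ are always directed. Each contains at most $r$ bits and projects to a walk in $G$.

\textbf{Def.~4. (Tied Unit)} A unit $z$ is \emph{tied} to a set $H$ of units if $z\in H$, or if there are $q$ paths from $H$ to $z$ no two of which share a bit.

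\section{The Look-Ahead Algorithm $\LA$}
The algorithm views a stretch at $h$ time scales, called \emph{layers}. Layer $a\in\{1,\dots,h\}$ divides rounds $1,\dots,r$ into $2^{a-1}$ consecutive \emph{blocks} of length $r_a=r/2^{a-1}$. Round $r+1$ belongs to no block. In each layer, every unit $z$ of a block has a \emph{level} $\ell_a(z)\in\{0,\dots,r_a-1\}$. The levels are chosen once, from $G$ alone (Sec.~A-III).

\textbf{Def.~5. (Outranking and Response)} Let $y$ be a unit of an earlier round than $z$. We say that $y$ \emph{outranks} $z$ if, in some layer $a$, they lie in the same block and $\ell_a(y)>\ell_a(z)$. Otherwise we write $y\prec z$. A \emph{$z$-intervention} forces arbitrary values on all bits whose senders outrank $z$, and lets the process compute the other bits. The \emph{response} of a bit sent by $z$ is its value as a function of the $z$-intervention.

Nodes exchange responses instead of bits, according to three rules.
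\begin{itemize}
\item[(i)] Each unit $z$ has a fixed list $\Need(z)$ of earlier bits. Once their responses have been delivered to it, $z$ computes the responses of the bits it sends.
\item[(ii)] A response travels to the units that need it along fixed trees, which are cut into \emph{segments}. It crosses each segment by retransmission, and its arrival is acknowledged.
\item[(iii)] If the acknowledgment is late, the response is also sent through the segment's \emph{detour}, if it has one. A detour is a small subgraph of $G$ containing several edge-disjoint paths between the ends of the segment.
\end{itemize}

\textbf{Remark~1.} Nothing outranks a unit of round $r+1$. Such a unit therefore learns the actual values of the bits it reads, which form its node's transcript for the stretch.

\textbf{Proposition~1.} \emph{Fix $\varepsilon<1$ and let $n$ be sufficiently large. For every connected $n$-node network $G$ and every $T$-round process on $G$, the algorithm $\LA$ is a deterministic simulation, in the sense of Def.~2, with the following properties.}
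\begin{itemize}
\item[(1)] \emph{It runs for a predetermined number of rounds, which is}
\[
O\!\left(T\,\frac{\log n\,(\log\log\log n)^2}{\log\log n}+\log n\,\log\log\log n\right).
\]
\item[(2)] \emph{Every node either outputs its correct transcript or reports failure.}
\item[(3)] \emph{On every input, with probability at least $1-1/n$, no node reports failure.}
\end{itemize}
The proof is completed in Sec.~A-VIII of Appendix A.

\subsection{High-Level Understanding of $\LA$}
A message sent over $k$ edge-disjoint paths is delayed by an extra $x$ rounds with probability $2^{-\Omega(kx)}$. Suppose that, within one block, delay can accumulate along only polynomially many sequences of such messages. Then these messages cost $O((\log n)/k)$ rounds per block. With $k$ blocks, they cost $O(\log n)$ per stretch. Layer $a$ enforces this polynomial bound for $k=2^{a-1}$. All layers together cost $O(h\log n)$ for $r$ rounds of the process.

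To enforce the bound, a layer samples a few seed units from the places where delay can arise. A unit that is not tied to the seeds is screened off from them by fewer than $q$ bits. It can answer for all values of those bits without waiting. Few sources of delay lie on its side of the screen, since otherwise one would have been sampled. Tied units, in turn, have many paths to a small set of seeds. We show that this gives detours with $2k$ paths to all but a few of the messages between them. The next seeds are sampled from the old seeds and these exceptions, and the successive samples define the levels.

\subsection{A Note on the Termination of $\LA$}
Each stretch is given a fixed time slot, so termination need not be detected. In a very long run some slots will fail. Erasures only withhold information, so a node that falls behind knows it. An occasional catch-up phase restores a common position at a constant-factor cost (Sec.~A-VIII).

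\section{$\LA$ in Action: A Case Study}
An informal example shows why several layers are needed. Take a hub and about $\sqrt n$ cliques of about $\sqrt n$ nodes each. Join every clique to the hub by $k\le r$ edges. At any moment, some clique is likely to be cut off for the next $\Omega((\log n)/k)$ rounds. A hub that waits for all cliques in each round of the process pays this every time.

During $r/k$ rounds, however, the hub influences a clique through only $r$ bits. The clique can work out its behavior for all $2^r$ values of those bits and send the resulting table, which is much shorter than $(\log n)/k$. The hub then waits once every $r/k$ rounds. The slowdown is about $(\log n)/r$, whatever $k$ is.

Now let $k$ vary from clique to clique. With long blocks, the well-attached cliques have tables that are too large. With short blocks, the poorly attached ones stall the hub too often. Each clique should look ahead at its own time scale, and Def.~5 allows this. In a general network such regions overlap, nest, and have no clear boundaries. The levels take the place of an explicit decomposition.

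\section{Technical Discussion}
The closest earlier result is that of Braverman et al.\ (2016). Their upper bound has each leaf of a star send its strategy for the next several rounds, and our responses generalize that idea. Their lower bound is proved for erasure channels, in the following form. There is a constant $c>0$ such that, for large $n$ and $T$, some $T$-round process on the $n$-node star has no simulation that succeeds with probability $2/3$ in $cT\log n/\log\log n$ rounds when $\varepsilon=1/3$. Together with Proposition~1, this nearly determines the worst case over all topologies.

\textbf{Proposition~2.} \emph{For $\varepsilon=1/3$, the largest slowdown of a connected $n$-node network, in the sense of Def.~2, is}
\[
\Omega\!\left(\frac{\log n}{\log\log n}\right)\qquad\text{\emph{and}}\qquad O\!\left(\frac{\log n\,(\log\log\log n)^2}{\log\log n}\right).
\]

Other improvements on the Rajagopalan--Schulman bound concern special networks; see Gelles (2017) for a survey. Alon, Braverman, Efremenko, Gelles, and Haeupler (2016) obtain constant slowdown on regular networks of constant mixing time. Mukherjee and Gelles (2021) treat broadcast links that meet at one node. Unlike ours, these schemes also tolerate bit flips. Logarithmic lower bounds are known in other models: for radio networks (Efremenko, Kol, \& Saxena, 2019), and for total communication when nodes need not speak in every round (Gelles \& Kalai, 2017).

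Several of our tools have precedents. Interventions are those of Pearl (2000). Using minimum cuts to collapse a circuit into look-up tables is the method of Cong and Ding (1994). The sampled hierarchy follows Thorup and Zwick (2005), with an $\epsilon$-net argument (Haussler \& Welzl, 1987). The detour construction uses greedy spanners (Alth\"ofer et al., 1993), taken in disjoint copies as in Chechik et al.\ (2010). Bounding time through chains of delays follows Rajagopalan and Schulman.

Our detours are also related to the low-congestion cycle covers of Parter and Yogev (2019). Their bounds lose polylogarithmic factors, which we cannot afford, since a detour must be crossed in $o(\log n)$ rounds. Lemma~A.4 instead allows high congestion and bounds the product of a detour's length and the \emph{logarithm} of its congestion. This is enough because detours are rarely used, so congestion affects mainly the length of an address.

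\section{General Discussion}
Proposition~1 applies to any process that uses the edges of a Bayes net as channels, including $\mathcal D^\ast$ and finite-precision belief propagation. For $\mathcal D^\ast$ alone, retransmission already preserves correctness, since that algorithm tolerates arbitrary delays. Look-ahead matters most when nodes must repeatedly hear from all their neighbors. The result also covers channels that lose spikes independently but never create them. Send each bit as a spike in one of two time slots, and read silence in both as an erasure.

The result is a statement about what noise must cost, and we do not offer $\LA$ as a model of neurons. It needs a clock and substantial preprocessing, and its advantage appears only for extremely large $n$. Two questions remain open. The first is whether the factor $(\log\log\log n)^2$ can be removed. The second is whether $o(\log n)$ is possible on every network when bits are flipped. Our proof does not cover that case, because a detour is opened only when a failure is noticed.

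\section*{\centering Appendix A}
Throughout, $n$ is sufficiently large and $N=\log n$. Let $r=2^h$ be the largest power of two with $r^{400r}\le N$. Thus $r=\Theta(\log N/\log\log N)$. Put
\[
q=4r,\quad s=9r,\quad \Lambda=r^{10r},\qquad
b_j=N^{1/4}r^{10j},\quad \lambda_j=2^{b_j},\quad \sigma_j=\frac{N}{r^6b_j}\quad(0\le j\le s+1).
\]
Then $hq\le r^2$, $2\Lambda^2\le b_0$, and $b_{s+1}\le\sqrt N$. Secs.~A-I to A-VII concern a single stretch, which all nodes start together.

\section*{A-I\quad Screening Off}
\textbf{Lemma A.1.} \emph{If $z$ is not tied to $H$, then some set of fewer than $q$ bits, all earlier than $z$, meets every path to $z$ from a unit tied to $H$. Consequently, if all units of $H'$ are tied to $H$, then every unit tied to $H'$ is tied to $H$.}

\textbf{Proof.} By Menger's theorem, a set $C$ of fewer than $q$ earlier bits meets all paths from $H$ to $z$. Suppose that $y$ is tied to $H$ and has a path to $z$ avoiding $C$. Either $y\in H$, or one of its $q$ paths from $H$ avoids $C$. In both cases a path from $H$ to $z$ avoids $C$, a contradiction. For the second claim, such a $z$ is not in $H'$ and is separated from $H'$ by $C$. \eop

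\textbf{Lemma A.2.} \emph{Let each unit $y$ in a set $Y$ be assigned a set $C(y)$ of at most $r^2$ bits. Call a path from a bit to a unit \emph{screened} if every unit $y$ on it belongs to $Y$ and is preceded, somewhere on the path, by a bit of $C(y)$. Then at most $r^{3r}$ bits start a screened path that ends at a given unit.}

\textbf{Proof.} From the last unit $y$, jump back to a bit of $C(y)$ on the path. Unless this is the first bit, its sender is on the path, and we repeat. The first bit is reached within $r$ jumps, each with at most $r^2$ options. Finally, $\sum_{m=1}^r r^{2m}\le r^{3r}$. \eop

\section*{A-II\quad Construction of the Detours}
This section concerns only $G$. Fix an integer $1\le k\le r$ and a set $U$ of nodes.

A node is \emph{anchored} if it lies in $U$, or has $k$ edge-disjoint paths to $U$ with at most $q$ edges in total. A \emph{route} is a walk of length at most $r$ with distinct ends. It is \emph{eligible} if both ends are anchored. For $0\le j\le s$, a \emph{detour of grade $j$} for a route is a subgraph with at most $\sigma_j$ edges that contains $k$ edge-disjoint paths between the route's ends.

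For a family $\mathcal F$ of pairwise edge-disjoint routes, let $\nu_j(\mathcal F)$ be the largest number of its members that can be given pairwise edge-disjoint detours of grade $j$. Call such a family \emph{hard} if
\[
\nu_j(\mathcal F)<|\mathcal F|/\lambda_j^2\qquad\text{for all }0\le j\le s.
\]

\textbf{Lemma A.3.} \emph{A hard family of eligible routes has at most $\lambda_{s+1}|U|$ members.}

\textbf{Proof.} Suppose that it has $M>\lambda_{s+1}|U|$ members. Eligibility forces $U\ne\varnothing$. For each route $P$, let $Q_P$ consist of $P$ and the anchoring paths of its ends. It has at most $r+2q=s$ edges. The \emph{load} of an edge is the number of routes $P$ for which $Q_P$ contains it.

\emph{Step 1: a gap in the loads.} For each $P$, one of the $s+1$ intervals $(\lambda_j,\lambda_{j+1}]$ contains the load of no edge of $Q_P$. Fix a $j$ that works for at least $M/(s+1)$ routes, and keep only those routes. Call an edge \emph{heavy} if its load exceeds $\lambda_{j+1}$, and \emph{light} if its load is at most $\lambda_j$. There are at most $sM/\lambda_{j+1}$ heavy edges. Let $Z$ consist of $U$ and the ends of the heavy edges, so that
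\[
|Z|\le 3sM/\lambda_{j+1}.
\]
Discard the routes that contain a heavy edge. Since routes are edge-disjoint, at least $M/(2s)$ remain.

For a remaining $P$, its \emph{gadget} is the component containing $P$ in the subgraph formed by the light edges of $Q_P$. Let $Z_P$ be the set of nodes of $Z$ in the gadget. An anchoring path, stopped at its first node in $Z$, uses only light edges. Hence each end of $P$ lies in $Z_P$ or has $k$ edge-disjoint paths to $Z_P$ within the gadget.

A gadget shares edges with at most $s\lambda_j$ gadgets, itself included. We can therefore select $M'\ge M/(2s^2\lambda_j)$ pairwise edge-disjoint gadgets.

\emph{Step 2: one detour.} We claim that any collection of at least $M'/2$ selected gadgets contains several whose union is a detour of grade $j$ for the route of one of them.

Put $t=\lceil 2N/b_{j+1}\rceil$, so that $n^{1/t}\le\sqrt{\lambda_{j+1}}$. Start with $k$ empty auxiliary graphs on $Z$, and scan the collection. For the gadget of $P$, fix $z_0\in Z_P$. If some $z\in Z_P$ is at distance at least $2t$ from $z_0$ in some auxiliary graph, add the edge $z_0z$ to that one graph, label it with the gadget, and pass to the next gadget.

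The auxiliary graphs have no cycles of length at most $2t$. By the Moore bound, such a graph on $m$ vertices has fewer than $2m^{1+1/t}$ edges (see Parter \& Yogev, 2019, Fact~1). The total number of added edges is thus at most
\[
2k|Z|\sqrt{\lambda_{j+1}}\le 6ksM/\sqrt{\lambda_{j+1}}<M'/2.
\]
So the gadget of some route $P$ adds no edge. For this $P$, each $z\in Z_P$ is joined to $z_0$ by a path of length less than $2t$ in every auxiliary graph. Take the union of the gadget of $P$ and all gadgets labeling these paths.

Gadgets are connected and edge-disjoint, and each labels at most one auxiliary edge. Hence no cut of the union with fewer than $k$ edges separates two nodes of $Z_P$. By Step~1, no such cut separates an end of $P$ from $Z_P$. By Menger's theorem, the union has $k$ edge-disjoint paths between the ends of $P$. Its size is at most
\[
s(1+2skt)=O(r^3N/b_{j+1})=O(\sigma_j/r),
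\]
which is at most $\sigma_j$. This proves the claim.

\emph{Step 3: many detours.} Apply Step~2 repeatedly, each time removing the at most $\sigma_j\le N$ gadgets used. We obtain pairwise edge-disjoint detours for at least $M'/(2N)\ge M/\lambda_j^2$ distinct routes. This contradicts hardness. \eop

\textbf{Lemma A.4.} \emph{There is a set $X=X(k,U)$ of at most $r\lambda_{s+1}|U|$ edges with the following property. Take any family of eligible routes that avoid $X$, with repetitions allowed, such that each edge lies on at most $\Lambda$ of them. Then every route can be given a grade and a detour of that grade so that, for each $j$, every edge lies in at most $\lambda_j^3$ detours of grade $j$.}

\textbf{Proof.} Let $X$ be the edge set of a largest hard family of eligible routes, or $\varnothing$ if there is none. Lemma~A.3 bounds its size. Each $\nu_j$ is subadditive, so the union of two hard families with disjoint edge sets is hard. By maximality, no family of eligible routes that avoid $X$ is hard.

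Greedy coloring splits the given family into at most $r\Lambda$ families of pairwise edge-disjoint routes, each with at most $n^2$ members. Consider one of them. As long as it is nonempty, there is a $j$ for which at least a $\lambda_j^{-2}$ fraction of its members have pairwise edge-disjoint detours of grade $j$. Assign these detours, remove those members, and repeat. Grade $j$ is used at most $1+2N\lambda_j^2$ times. Every edge therefore lies in at most $r\Lambda(1+2N\lambda_j^2)\le\lambda_j^3$ detours of grade $j$. \eop

The set $X$ does not depend on the family to be served. This lets us choose each layer's levels before the routes are known.

\section*{A-III\quad Construction of the Levels}
Fix a layer $a$ and one of its blocks $B$. We construct sets $H_0,\dots,H_{r_a}$ of units of $B$, the \emph{seeds}. The set $H_0$ contains all units of $B$. Given $H_i$, define the following.
\begin{itemize}
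\item $A_i$ is the set of units of $B$ that are tied to $H_i$.
\item $U_i$ is the set of nodes having a unit in $H_i$, and $X_i=X(2^a,U_i)$.
\item An \emph{$i$-token} is a pair $(g,y)$, where $g$ is a bit of $B$ on an edge of $X_i$, and $y\in A_i$ has a path to $g$ containing no other unit of $A_i$. The token is \emph{located} at $y$.
\end{itemize}
Tokens with different indices $i$ are regarded as distinct. Put $\ell_a(z)=\max\{i:z\in A_i\}$. Let $R_a(z)$ be the set of units of $B$ that have a path to $z$ on which every unit has level at most $\ell_a(z)$. This set includes $z$.

\textbf{Lemma A.5.} \emph{The seeds can be chosen so that:}
\begin{itemize}
\item[(1)] $A_0\supseteq A_1\supseteq\dots\supseteq A_{r_a}=\varnothing$.
\item[(2)] \emph{If $i\le l=\ell_a(z)$, then at most $n^{3(l-i+1)/r_a}$ $i$-tokens are located in $R_a(z)$.}
\end{itemize}

\textbf{Proof.} Put $\beta=2^{2\sqrt N}$ and $p=1/(\beta n^{2/r_a})$. Maintain a pool of tokens, initially empty. At step $i=0,\dots,r_a-1$, add all $i$-tokens to the pool, and then retain each token of the pool independently with probability $p$. Let $H_{i+1}$ be the set of locations of the retained tokens.

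Every token present at step $i$ is located in $A_i$. Thus $H_{i+1}\subseteq A_i$, and Lemma~A.1 gives $A_{i+1}\subseteq A_i$.

A bit $g$ occurs in at most $r^{3r}$ $i$-tokens. If its sender is in $A_i$, that sender is the only possible location. Otherwise apply Lemma~A.2 to the units of $B$ outside $A_i$, with the sets given by Lemma~A.1. An edge carries at most $2r$ bits, so the number of $i$-tokens is at most
\[
2r\cdot r\lambda_{s+1}|H_i|\cdot r^{3r}\le(\beta-1)|H_i|.
\]
By induction, the expected size of the pool after $l$ steps is at most $nr(p\beta)^l$. For $l=r_a$ this is $r/n$. So (1) fails with probability at most $r/n$.

For (2), let $D$ be the set of bits sent by a unit of $A_{l+1}$ and read by a unit of $R_a(z)$. The same use of Lemma~A.2 gives $|D|\le r^{3r}\le N$. Moreover, $R_a(z)$ is exactly the set of units of $B$ having a path to $z$ that avoids $D$. Indeed, if a path to $z$ contains a unit of $A_{l+1}$, then the bit following the last such unit is in $D$. If it contains no such unit, it avoids $D$. Hence $R_a(z)$ belongs to a family of at most $nr(n^2r+1)^N\le 2^{4N^2}$ sets that is fixed before the sampling.

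Fix a set in that family and indices $i\le l<r_a$. Condition on the steps before step $i$, which determine the $i$-tokens. If more than $\beta p^{-(l-i+1)}$ of them are located in the set, then it misses $H_{l+1}$ with probability at most $e^{-\beta}$. By a union bound, with probability $1-o(1)$ no such miss occurs. But $R_a(z)$ does miss $H_{l+1}$ when $l=\ell_a(z)$. It therefore holds at most $\beta p^{-(l-i+1)}\le n^{3(l-i+1)/r_a}$ $i$-tokens, where we used $\beta^2\le n^{1/r}$. \eop

We fix such seeds for every block of every layer.

\section*{A-IV\quad Computing the Responses}
The relation $\prec$ is transitive. Indeed, if $x\prec y\prec z$ and $x,z$ share a block of layer $a$, then $y$ is in that block, and $\ell_a(x)\le\ell_a(y)\le\ell_a(z)$. It follows that
\begin{equation}
\text{if $y\prec z$, then every unit earlier than $y$ that outranks $z$ also outranks $y$.}\tag{$\dagger$}
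\end{equation}
For a unit $z$ of round at most $r$, apply Lemma~A.1 in each layer $a$ to the seed set $H_{\ell_a(z)+1}$ of its block. Let $\Sep(z)$ be the union of the resulting sets. It has at most $hq\le r^2$ bits, and it meets every path to $z$ from a unit that outranks $z$.

\textbf{Lemma A.6.} \emph{Every response can be encoded in $r^{6r}$ bits, by an encoding that depends only on $G$.}

\textbf{Proof.} Consider a bit sent by $z$, and let $y=z$ or $y\prec z$. No unit with a path to $y$ avoiding $\Sep(y)$ outranks $y$. By $(\dagger)$, none outranks $z$. Hence each bit sent by $y$ is a function of the bits in $\Sep(y)$, and this function is the same for all $z$-interventions.

Each bit of $\Sep(y)$ is either forced or has a sender $y'\prec z$. Expanding the unforced bits recursively expresses the response as a formula of depth at most $r$ and fan-in at most $hq$. Its wiring depends only on $G$. It has at most $r^{2r}$ gates, and each gate has a truth table of at most $2^{hq}=r^{4r}$ entries. Encode the response by any choice of truth tables that represents it. \eop

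Let $D(y)$ be the set of bits whose senders outrank $y$, and which have a path to $y$ on which every unit other than $y$ is $\prec y$. The responses of the bits sent by $y$ depend only on the values forced on $D(y)$. Define $\Need(z)$ as the smallest set of bits such that:
\begin{itemize}
\item it contains each bit read by $z$ whose sender is $\prec z$;
\item if it contains a bit sent by $y$, it contains each bit of $D(y)$ whose sender is $\prec z$.
\end{itemize}

\textbf{Lemma A.7.} \emph{(1) From the responses of the bits in $\Need(z)$, the node of $z$ can compute the bits read and sent by $z$ under every $z$-intervention. (2) Each $c\in\Need(z)$ has a path to $z$ on which every unit $y\ne z$ satisfies $y\prec z$ and is preceded by a bit of $\Sep(y)$.}

\textbf{Proof.} (1) Fix a $z$-intervention and the execution it produces. Let $g\in\Need(z)$ have sender $y$. Force every bit whose sender outranks $y$ to the value it has in this execution. By $(\dagger)$ and induction on rounds, this $y$-intervention reproduces the execution on all rounds before that of $y$. So $g$ equals its response evaluated at the values of $D(y)$ in the execution.

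Each bit of $D(y)$ is either forced by the $z$-intervention or is an earlier member of $\Need(z)$. Thus all members of $\Need(z)$ can be evaluated in order of rounds. Every bit read by $z$ is then known, and these determine the bits it sends.

(2) We use induction on the definition of $\Need(z)$. A bit read by $z$ has a path with no other units. Otherwise $c\in D(y)$, where $y$ sends a bit $g\in\Need(z)$ that already has such a path. Prefix that path with the path from $c$ to $y$ in the definition of $D(y)$. Each added unit $y'$ equals $y$ or is $\prec y$, so $y'\prec z$. The sender of $c$ outranks $y$, and hence $y'$ by $(\dagger)$. Therefore the part of the path from $c$ to $y'$ meets $\Sep(y')$. \eop

\section*{A-V\quad Trees and Segments}
The \emph{type} of a unit consists of its round and its levels. There are at most $r^{h+1}+1$ types, and $\prec$ depends only on types.

For each bit $c$ and each type, consider the units $z$ of that type with $c\in\Need(z)$, if there are any. Take the union of their paths from Lemma~A.7, prefixed by the sender of $c$. Within this union choose a directed tree, rooted at the sender of $c$, whose leaves are exactly those units. This is possible because they all belong to one round. Every non-leaf unit of the tree is $\prec$ every leaf.

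The \emph{stations} of the tree are its root, its leaves, and the units with at least $q$ child bits. A \emph{segment} is a tree path from one station to another with no station in between. Segments may overlap. Those that begin and end at the same node of $G$ need no communication, and we ignore them from now on. Every other segment projects to a route.

A tree is \emph{$a$-local} if its root and leaves lie in one block of layer $a$.

\textbf{Lemma A.8.} \emph{(1) Each edge of $G$ lies on the routes of at most $\Lambda$ segments. (2) In an $a$-local tree whose root has level $i$ in layer $a$, all routes are eligible for $k=2^a$ and the set $U_i$ of that block.}

\textbf{Proof.} (1) If a bit $g$ lies in a tree for $c\ne g$, then $c$ has a path to the sender of $g$ that is screened with respect to $\Sep$. By Lemma~A.2, $g$ lies in at most $(1+r^{3r})(r^{h+1}+1)\le r^{4r}$ trees. In one tree, a segment through $g$ is determined by its lower end. A bit has at most $r$ children, and a unit that is not a station has fewer than $q$. So there are at most $(qr)^r\le r^{3r}$ lower ends. An edge carries $2r$ bits, and $2r\cdot r^{7r}\le\Lambda$.

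(2) The root and the leaves have level at least $i$, so they are tied to $H_i$. For such a unit outside $H_i$, reverse its $q$ paths, project them to $G$, and give each weight $1/q$. A directed edge of $G$ carries only $r_a$ bits of the block. We thus obtain a flow of value one to $U_i$, along walks of length at most $r_a$, with at most $r_a/q$ on each directed edge. For a unit in $H_i$, use the walk of length zero.

Any other station has $q$ bit-disjoint tree paths to leaves. Send $1/q$ along each, and continue with that leaf's flow scaled by $1/q$. Hence every station has a flow of value one to $U_i$, along walks of length at most $2r_a$, with at most $2r_a/q=2^{-a}$ on each directed edge.

Multiply this flow by $2^a$. It respects unit capacities, and its cost at one per edge is at most $2^a\cdot 2r_a=q$. By integrality of minimum-cost flows, the station's node either lies in $U_i$ or has $2^a$ edge-disjoint paths to $U_i$ with at most $q$ edges in total. \eop

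Call a segment \emph{$a$-protected} if its tree is $a$-local and its route avoids the set $X_i$ of that block, where $i$ is the root's level. Its \emph{class} is the largest $a$ for which it is $a$-protected, or $0$ if there is none.

For each layer $a$, block, and root level, apply Lemma~A.4 to the corresponding segments of class $a$. There are at most $hr$ applications. Each segment of class $a\ge1$ receives a detour with $2^a$ edge-disjoint paths. Each edge lies in at most $hr\lambda_j^3\le\lambda_j^4$ detours of grade $j$.

\section*{A-VI\quad Crossing a Segment}
\emph{Streams.} On each edge we run a form of the alternating-bit protocol (Bartlett, Scantlebury, \& Wilkinson, 1969). A \emph{tick} consists of four rounds. An endpoint that has received $m$ stream bits has fixed its first $m+1$ outgoing stream bits. In each tick it sends $m\bmod 3$ and the last two of these bits. If it receives an intact packet from a partner whose count is at least $m$, it reads stream bit $m+1$ and increases its count. The two counts never differ by more than one.

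Call a tick \emph{clean} on an edge if nothing is erased there in either direction. This has probability $\pi=(1-\varepsilon)^8$, independently over ticks and edges. Each clean tick increases the smaller count.

\emph{Lanes.} Each stream interleaves $s+2$ lanes, bit by bit: a direct lane and one lane for each grade. A lane carries consecutive frames of a fixed length $F$, each filled when it begins. Information that a node includes in all its frames from some moment on reaches its neighbor within $3(s+2)F$ clean ticks.

A segment \emph{starts} when its upper station obtains the response. It is \emph{delivered} when the response reaches the node of its lower station. The response and the subsequent acknowledgment are flooded over the edges of its route in the direct lane. This lane reserves space for each of the at most $\Lambda$ segments on an edge. We allow $\Lambda$ bits per response, so $F=\Lambda(\Lambda+2)\le b_0$ suffices.

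Put $\tau=\lceil N/r\rceil$. If a segment of positive class has not been acknowledged $3\tau$ ticks after its start, it becomes \emph{alarmed}. Its response is then also flooded over its detour, in the lane of its grade.

Frames in that lane are written as follows. For an edge $e$, let $W(e,j)$ be the set of edges on the routes of those segments whose detour has grade $j$ and contains $e$. Then $|W(e,j)|\le r\lambda_j^4\le 2^{5b_j}$. The sender covers the alarmed segments that it must forward on $e$ by at most $w$ edges of $W(e,j)$, so that each of their routes contains one of these edges. Here $w=O(r^2)$ is fixed below. The frame names these edges. For each segment through them, it then gives either the response to be forwarded or a blank. If no such cover exists, the frame is empty. A frame has length
\[
O(wb_j+w\Lambda^2)=O(r^2b_j).
\]
For the analysis, we let these rules run for $N^2$ ticks.

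\textbf{Lemma A.9.} \emph{There are an event $\mathcal G$ of probability at least $1-n^{-10}$, and events $E(S,t,x)$ for segments $S$ and integers $t,x\ge0$, such that:}
\begin{itemize}
\item[(1)] \emph{$E(S,t,x)$ depends only on the erasures in ticks $t+1,\dots,t+4\tau+x$. If $S$ has class $a$, its probability is at most $\exp(-\pi2^ax/8)$.}
\item[(2)] \emph{Suppose that $\mathcal G$ holds, and $S$ starts at the end of tick $t$ and is undelivered at the end of tick $t+4\tau+x\le N^2$. Then $E(S,t,x)$ occurs.}
\end{itemize}

\textbf{Proof.} Put $u=\lceil N/r^2\rceil$. Call an edge \emph{weak} if some $u$ consecutive ticks among the first $N^2$ include fewer than $3(s+2)b_0$ clean ones. By Chernoff's bound, edges are weak independently with probability at most $2^{-\gamma N/r^2}$, for a constant $\gamma>0$. A route without weak edges returns its acknowledgment within $2ru\le3\tau$ ticks. So every alarmed segment has a weak edge on its route.

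Let $w=\lceil40r^2/\gamma\rceil$. Let $\mathcal G$ be the event that no set $W(e,j)$ contains $w$ weak edges. For one such set, the probability of containing $w$ weak edges is at most
\[
\big(2^{5\sqrt N-\gamma N/r^2}\big)^w\le n^{-20}.
\]
A union bound gives the required probability for $\mathcal G$. On $\mathcal G$, the covers always exist.

On $\mathcal G$, an alarmed response crosses an edge of a grade-$j$ detour within $O(r^3b_j)$ clean ticks. A whole path needs at most
\[
\sigma_j\cdot O(r^3b_j)=O(N/r^3)\le\pi\tau/2
\]
clean ticks. For class $0$, take the route itself in the direct lane as the single path. It needs $O(r^2b_0)\le\pi\tau/2$ clean ticks.

After tick $t+3\tau$, release an imaginary walker on each of the $2^a$ paths. A walker crosses its current edge once it has seen the $3(s+2)F$ clean ticks required there. Let $E(S,t,x)$ be the event that no walker finishes within $\tau+x$ ticks. The response is never behind a walker, which proves (2).

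A walker inspects one fresh tick of one edge at a time. By Chernoff's bound it fails with probability at most $\exp(-\pi(\tau+x)/8)$. The paths are edge-disjoint, so the walkers are independent. This proves (1). \eop

\section*{A-VII\quad Time-Complexity Analysis of One Stretch}
A \emph{leg} is a path from the root to a leaf in one of the trees. A \emph{chain} is a sequence of legs, each starting at the unit where the previous one ends. A chain is a path in $\Gamma$, so it has at most $r$ segments. By transitivity, all units that precede the root or leaf $z$ of a leg on the chain are $\prec z$.

Fix a layer $a$ and one of its blocks $B$. The \emph{trace} of a chain is the sequence of its segments that are not $a$-protected and belong to legs rooted in $B$.

\textbf{Lemma A.10.} \emph{For each $a$ and $B$, there are at most $n^{14}$ distinct traces.}

\textbf{Proof.} At most one leg of a chain starts in $B$ and ends outside it. Specify that leg, or its absence, by its first bit and its leaf. This takes at most $n^4$ choices. All other legs rooted in $B$ belong to $a$-local trees.

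List the trace's segments in these other legs backwards in time, as $S_1,\dots,S_m$ with $m\le r_a$. Let $z_j$ be the root of the tree of $S_j$, and put $i_j=\ell_a(z_j)$. Then $r_a>i_1\ge\dots\ge i_m\ge0$. Fix $m$, these levels, and which consecutive segments share a leg. This takes at most $(3r)^r$ choices.

There are at most $n^2\Lambda$ choices for $S_1$. Suppose that $S_j$, and hence $z_j$, is known. If $S_{j+1}$ is in the same leg, it lies on the tree path above $S_j$, which leaves at most $r$ choices.

Otherwise put $i=i_{j+1}$. Since $S_{j+1}$ is not $a$-protected, it contains a bit $g$ on an edge of $X_i$. Let $y$ be the last unit of $A_i$ before $g$ on its leg. Such a unit exists because the root is in $A_i$. Then $(g,y)$ is an $i$-token. All units on the chain from $y$ to $z_j$ lie in $B$ and have level at most $i_j$, so $y\in R_a(z_j)$. Lemmas~A.5 and A.8 leave at most
\[
\Lambda\, n^{3(i_j-i_{j+1}+1)/r_a}
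\]
choices for $S_{j+1}$.

The exponents telescope, since $\sum_{j<m}(i_j-i_{j+1}+1)\le2r_a$. The number of traces is therefore at most $n^4\cdot(3r)^r\cdot n^2\Lambda^r\cdot n^6\le n^{14}$. \eop

\textbf{Lemma A.11.} \emph{With probability at least $1-n^{-9}$, all nodes learn their transcripts for the stretch within $O(hN)$ ticks.}

\textbf{Proof.} Let $\kappa$ be a sufficiently large constant. There are at most $n^2\Lambda$ segments. By Lemma~A.9, with probability at least $1-n^{-10}$, no event $E(S,t,\lceil\kappa N/2^a\rceil)$ occurs with $t\le N^2$ and $S$ of class $a$. Assume this and $\mathcal G$. By induction along chains, every segment takes $O(N)$ ticks and the stretch ends within $O(rN)<N^2$ ticks. The time horizon of Lemma~A.9 is thus never reached.

Define the \emph{excess} of a segment as the largest $x\ge0$ such that it is undelivered $4\tau+x$ ticks after its start, or $0$ if there is no such $x$. A segment takes at most $4\tau+1$ ticks plus its excess. A segment of class $h$ has excess $O(N/r)$.

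Now fix $a\in\{1,\dots,h\}$ and a block $B$ of layer $a$. Segments of class $a-1$ are not $a$-protected. Suppose that, on some chain, the class-$(a-1)$ segments in legs rooted in $B$ have total excess above $\kappa N/2^{a-1}$. Record the chain's trace, and the start tick and excess of each of these segments whose excess is positive. There are at most $n^{14}(N^2+1)^{2r}\le n^{15}$ possible records.

The segments of a chain are crossed in disjoint time intervals. Hence the events $E(S,t,x)$ named by a fixed record are independent, and they all occur with probability at most $\exp(-\pi\kappa N/8)$. A union bound over records, blocks and layers excludes this situation with probability at least $1-n^{-10}$.

Finally, start from any unit and repeatedly follow the last needed response delivered to it back to the root of its tree. This gives a chain whose first unit needs nothing. The time at which the original unit finishes is the sum of the crossing times on this chain. Layer $a$ has $2^{a-1}$ blocks, so the sum is at most
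\[
r(4\tau+1)+r\cdot O(N/r)+\sum_{a=1}^h2^{a-1}\cdot\frac{\kappa N}{2^{a-1}}=O(hN).
\]
By Lemma~A.7 and Remark~1, the units of round $r+1$ then know the transcripts. \eop

\section*{A-VIII\quad Proofs of Propositions 1 and 2}
Pad the process with zeros after round $T$. Each node keeps a \emph{counter}, the number of rounds of its transcript that it has completed. Divide time into slots of $O(hN)$ ticks, restarting the streams in each slot.

A slot opens with $O(N)$ ticks in which each node sends to each neighbor:
\begin{itemize}
\item its counter and a target value, both modulo $3rn$;
\item the latest $r+1$ process bits for that neighbor that its completed transcript determines.
\end{itemize}
These $O(N)$ bits arrive on all edges with probability at least $1-n^{-9}$. A node may advance in the slot only if it has heard from all neighbors and none has a smaller counter. It never advances by more than $r$. By induction, neighboring counters differ by at most $r$. All counters then lie within $rn$ of one another, so the residues determine them.

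In a \emph{fast} slot, each node runs $\LA$ on the stretch following its counter. It advances by $r$ if it finishes and is allowed to advance. Every response carries its author's counter modulo $2r^2+1$, which fits within the $\Lambda$ bits allowed. Units accept only responses whose tag matches their own. Author and recipient are at distance at most $r$, so matching tags mean equal counters. By induction and Lemma~A.7, every response and transcript that is computed is correct. If all counters are equal, then with probability at least $1-2n^{-9}$ all advance by $r$.

If $T\le rn^3$, run $\lceil T/r\rceil$ fast slots. The failure probability is at most $2n^{-6}$.

If $T>rn^3$, run $2\lceil T/(rn^3)\rceil$ epochs, each with three phases.
\begin{itemize}
\item[(a)] Each node sets its target to its counter. For $n$ slots nobody advances, and each node replaces its target by the largest one it has heard.
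\item[(b)] For $rn$ slots, each node below its target advances by one round whenever it is allowed to. The opening messages contain the bits it needs.
\item[(c)] The nodes run $n^3$ fast slots.
\end{itemize}
Suppose that all opening messages arrive. Then phase (a) sets every target to the largest counter. In phase (b) the smallest counter rises in every slot until all counters are equal. So, whatever happened earlier, an epoch raises the smallest counter by at least $rn^3$ with probability at least $1-n^{-5}$. By Markov's inequality, more than half of the epochs fail with probability at most $2n^{-5}$. Otherwise all counters reach $T$.

At the end, a node outputs its transcript if its counter is at least $T$, and reports failure otherwise. This proves Statements (2) and (3) of Proposition~1. In both cases there are $O(1+T/r)$ slots, for a total of $O(hN+ThN/r)$ rounds. Substituting $h=O(\log\log N)$ and $r=\Theta(\log N/\log\log N)$ proves Statement~(1).

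Letting $T\to\infty$ gives the upper bound of Proposition~2. Its lower bound is the theorem of Braverman et al.\ (2016) quoted in the Technical Discussion. \eop

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}
Alon, N., Braverman, M., Efremenko, K., Gelles, R., \& Haeupler, B. (2016). Reliable communication over highly connected noisy networks. \emph{PODC}. ECCC TR15-014.

Alth\"ofer, I., Das, G., Dobkin, D., Joseph, D., \& Soares, J. (1993). On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry, 9}.

Bartlett, K. A., Scantlebury, R. A., \& Wilkinson, P. T. (1969). A note on reliable full-duplex transmission over half-duplex links. \emph{Communications of the ACM, 12}.

Braverman, M., Efremenko, K., Gelles, R., \& Haeupler, B. (2016). Constant-rate coding for multiparty interactive communication is impossible. \emph{STOC}. ECCC TR15-197.

Chechik, S., Langberg, M., Peleg, D., \& Roditty, L. (2010). Fault tolerant spanners for general graphs. \emph{SIAM Journal on Computing, 39}.

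Cong, J., \& Ding, Y. (1994). FlowMap: An optimal technology mapping algorithm for delay optimization in lookup-table based FPGA designs. \emph{IEEE Transactions on Computer-Aided Design, 13}.

Efremenko, K., Kol, G., \& Saxena, R. R. (2019). Radio network coding requires logarithmic overhead. \emph{FOCS}.

Gelles, R. (2017). Coding for interactive communication: A survey. \emph{Foundations and Trends in Theoretical Computer Science, 13}.

Gelles, R., \& Kalai, Y. T. (2017). Constant-rate interactive coding is impossible, even in constant-degree networks. ECCC TR17-095.

Haussler, D., \& Welzl, E. (1987). $\epsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry, 2}.

Mukherjee, M., \& Gelles, R. (2021). Multiparty interactive coding over networks of intersecting broadcast links. arXiv:2105.01506.

Nobandegani, A. S., \& Psaromiligkos, I. N. (2018). A rational distributed process-level account of independence judgment. arXiv:1801.10186.

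Parter, M., \& Yogev, E. (2019). Low congestion cycle covers and their applications. \emph{SODA}. arXiv:1812.04492.

Pearl, J. (1988). \emph{Probabilistic reasoning in intelligent systems}. Morgan Kaufmann.

Pearl, J. (2000). \emph{Causality}. Cambridge University Press.

Rajagopalan, S., \& Schulman, L. J. (1994). A coding theorem for distributed computation. \emph{STOC}.

Thorup, M., \& Zwick, U. (2005). Approximate distance oracles. \emph{Journal of the ACM, 52}.
\par\endgroup
\end{document}
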